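# Local R-Quadratic Convergence of Black-Box Bilevel Decomposition under Second Order Sufficiency Alone

Claude

*Autonomous unpublished manuscript*

In multidisciplinary design optimization (MDO), $N$ disciplines share $n$ global variables, and each discipline is handled by its own code. We propose a bilevel decomposition algorithm that treats these codes as black boxes. A subproblem returns only its optimal value and the global part of a minimizer. We prove local R-quadratic convergence to any KKT point that satisfies the second order sufficient conditions, for data with Lipschitz second derivatives. No constraint qualification or strict complementarity is needed, and the penalty parameters stay fixed. Each iteration solves each subproblem a bounded number of times. With a randomized line search, almost surely all but finitely many iterations need at most $4n$ solves per discipline, whatever the number of disciplines, local variables and constraints. We assume that the penalty parameters are large enough, that the initial sampling radius is small, that the starting primal-dual estimate is accurate relative to that radius, and that the subproblems are minimized exactly over fixed small neighborhoods of the solution.

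**Key words.** Decomposition algorithms, degenerate nonlinear programming, quadratic convergence, multidisciplinary design optimization (MDO).

## 1 Introduction

The design of a large engineering system is usually divided among groups that maintain separate analysis codes. A *bilevel decomposition algorithm* respects this division. A master problem sends targets for the shared variables to the disciplines, each discipline solves a subproblem, and the master problem revises the targets. We measure cost in *rounds*. In one round, each discipline solves at most one subproblem.

DeMiguel and Murray [3] analyzed two such algorithms, Inexact Penalty Decomposition (IPD) and Exact Penalty Decomposition (EPD). Their master problems use only values and gradients of the subproblem optimal-value functions. Their main results, Theorems 4.12 and 5.11, assume the linear independence constraint qualification (LICQ), strict complementarity (SCS) and the second order sufficient conditions (SOSC). They give superlinear convergence for each fixed penalty or barrier parameter. The limit is in general a perturbed solution, and no rate is given for the approach to the true one.

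In this paper we propose an algorithm, Shifted Penalty Decomposition (SPD), that asks the disciplines for the same information as IPD. Our main result, Theorem 4.9, improves on [3] in three ways.

1. The iterates converge R-quadratically to the exact solution, with fixed penalty parameters.
2. Of LICQ, SCS and SOSC, only SOSC is assumed. Multipliers and subproblem minimizers may be nonunique, and the optimal-value functions may be nondifferentiable arbitrarily close to the solution.
3. All subproblem solves are counted. With a randomized line search, the expected number of rounds needed for accuracy $\varepsilon$ is at most
$$4n\log_2\ln(1/\varepsilon)+O(1).$$
The leading coefficient depends only on the number of global variables. Without randomization, the bound holds with a problem-dependent constant in place of $4$.

The result is local. It requires large enough penalty parameters, a small initial sampling radius, a correspondingly good estimate of the global variables and their multipliers, and exact subproblem minimizers within a fixed small neighborhood. The region of convergence and the $O(1)$ term depend on the problem. To our knowledge, no earlier decomposition method is known to converge superlinearly under SOSC alone with this information.

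Section 2 states the problem and Section 3 discusses earlier work. Section 4 introduces SPD and analyzes it. Section 5 gives an example, and Section 6 concludes.

## 2 Problem Statement

We consider the quasi-separable MDO problem

$$\min_{x,y_1,\dots,y_N}\ \sum_{i=1}^N F_i(x,y_i)\quad\text{s.t.}\quad c_i(x,y_i)\ge0,\quad i=1:N, \tag{1}$$

where $x\in\mathbb R^n$ holds the global variables, $y_i\in\mathbb R^{n_i}$ holds the local variables of discipline $i$, and $c_i$ has $m_i$ components. Since no constraint qualification is used, an equality may be entered as two inequalities.

**Assumption 2.1** *The point $(x^*,y_1^*,\dots,y_N^*)$ satisfies the KKT conditions and SOSC for (1) with some multiplier $\lambda^*=(\lambda_1^*,\dots,\lambda_N^*)$; see Appendix A. The functions $F_i$ and $c_i$ have Lipschitz continuous second derivatives near $(x^*,y_i^*)$.*

## 3 Decomposition Algorithms

### 3.1 Methods That Use Derivatives of the Subproblems

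Several methods converge fast to the exact solution by using the internal structure of the subproblems. DeMiguel and Nogales [4] assume a strong form of LICQ. Lou, Luo, Wächter and Wei [12] obtain an overall superlinear rate under standard nondegeneracy assumptions, using the KKT systems of barrier subproblems. ALADIN [10, 5] converges quadratically at nondegenerate solutions, using Hessians and active constraint Jacobians.

Fast convergence under SOSC alone is known for methods that treat (1) as a single problem. Examples are stabilized SQP [6] and the augmented Lagrangian method with a penalty parameter tending to infinity [7].

### 3.2 Black-Box Methods

Progressive hedging [13] and augmented Lagrangian decomposition [15] need only subproblem minimizers, but their convergence is in general no faster than linear. Themelis, Stella and Patrinos [14] accelerate Douglas–Rachford splitting with Broyden directions. Their superlinear rate requires one smooth or strongly convex term and a nonsingular Jacobian of the fixed-point residual.

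SPD borrows several ideas. Its master equation is the fixed-point equation of progressive hedging. Penalizing degenerate constraints in the $\ell_1$ norm is the elastic mode of SQP codes [1]. Jacobson and Oksman [11] used Euler's identity for homogeneous functions to turn values and gradients into linear equations for a minimizer. Charisopoulos and Davis [2] obtain superlinear convergence for sharp semismooth functions by collecting approximate linear equations until their rank can no longer grow.

The method of [2] does not apply directly here. It would need generalized derivatives of our residual, which are unavailable, and the residual may be discontinuous. Its bound per step would also be the dimension of the master equation, which is $Nn$. We show that an Euler identity survives degeneracy, that a line search extracts a new equation even at discontinuities, and that all but at most $n$ of the required equations can be collected in parallel.

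## 4 Shifted Penalty Decomposition

Section 4.1 formulates the subproblems and the master problem, and Section 4.2 states the algorithm. Section 4.3 relates the formulation to (1). Section 4.4 proves convergence.

### 4.1 Problem Formulation

Each discipline has its own copy $x_i$ of the global variables. Write $v_i=(x_i,y_i)$ and $v_i^*=(x^*,y_i^*)$. For fixed $\rho,\gamma>0$, let

$$f_i(v_i)=F_i(v_i)+\rho\sum_{j}\max\{0,-c_{ij}(v_i)\}.$$

Given a target $u_i\in\mathbb R^n$, the $i$th subproblem is

$$F_i^*(u_i)=\min_{v_i\in\mathcal N_i}\ f_i(v_i)+\frac\gamma2\|x_i-u_i\|^2, \tag{2}$$

where $\mathcal N_i$ is a fixed compact neighborhood of $v_i^*$. Its only role is to select the local solutions of interest. The discipline returns $F_i^*(u_i)$ and the part $x_i$ of an *arbitrary* minimizer.

IPD sends the same target to every discipline, whereas we let the targets differ. For $u=(u_1,\dots,u_N)$, put $\bar u=\frac1N\sum_i u_i$ and $Pu=(\bar u,\dots,\bar u)$. Thus $P$ is an orthogonal projector of rank $n$. With $x=(x_1,\dots,x_N)$ returned at $u$, the master problem is to solve

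$$G:=x-Pu=0. \tag{3}$$

The algorithm builds linear equations for a solution of (3). To a solve with target $u_i$ and response $x_i$, attach the number

$$q_i=\langle u_i-x_i,u_i\rangle-\tfrac2\gamma F_i^*(u_i).$$

Two solves $(u_i,x_i,q_i)$ and $(u_i',x_i',q_i')$ of the same subproblem define an affine function of $w\in\mathbb R^{Nn}$:

$$E_i(w)=\langle x_i'-x_i,w_i\rangle-\langle u_i'-u_i,\bar w\rangle+q_i'-q_i. \tag{4}$$

Theorem 4.5 shows that $E_i$ vanishes up to a third order error at suitable solutions, even if the two solves have different active sets.

### 4.2 Algorithm Statement

SPD starts from targets $u^0$ and a radius $R_0$. Figure 1 describes the passage from $(u,R)=(u^k,R_k)$ to $(u^+,R^+)=(u^{k+1},R_{k+1})$.

---

Set $\ell=\ln(1/R)$, $\theta=e^{-\sqrt\ell}$ and $\mathcal T=\{2^{-j}:j=1:\lfloor\sqrt\ell\rfloor\}$.

1. **Disciplinary probes.** For all $i$ in parallel, set $W_i=\{0\}\subset\mathbb R^n$ and repeat $n$ times:
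   - (a) Choose a unit vector $s\perp W_i$. Solve (2) at $u_i-Rs$ and at $u_i+Rs$, obtaining $x^-$ and $x^+$. Put $\xi=(x^+-x^-)/R$.
   - (b) If $\langle\xi,s\rangle\ge1/\ell$, *record* the function $E_i/R$ for this pair and enlarge the subspace $W_i$ by $\xi$. Otherwise enlarge it by $s$.

2. **Selection.** Let $W\subset\mathbb R^{Nn}$ always denote the span of the gradients of the functions *kept* so far in this iteration. Go through the recorded functions, and keep each one whose gradient has distance at least $\theta$ from the current $W$.

3. **Joint probes.** While there is a unit vector $d\perp W$ with $\|Pd\|\ge\theta$:
   - (a) Solve all subproblems at $w=u+Rd$ and form the residual $G$.
   - (b) Try the values $t\in\mathcal T$ in any order. For each, solve all subproblems at $w+tG$, and form $E=\sum_iE_i$ from the solves at $w$ and $w+tG$. Stop when
   $$E(w)\ge\tfrac12t\|G\|^2. \tag{5}$$
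   - (c) Keep $E/R$.

4. **Update.** Let $u^+$ be the point nearest to $u$ at which all kept functions vanish. Set $R^+=R^2\exp(\ell^{3/4})$.

*Figure 1: One iteration of shifted penalty decomposition*

---

Step 1 takes $2n$ rounds. Each pass through Step 3 takes one round, plus one for each trial value of $t$. Steps 2 and 4 are linear algebra.

### 4.3 Mathematical Equivalence and Sensitivity

We first prove a growth inequality and then study the subproblem minimizers. Theorems 4.4 and 4.5 summarize the results.

#### 4.3.1 Notation and assumptions

Assumption 2.1 is in force and $\rho>\|\lambda^*\|_\infty$. Inactive constraints do not affect $f_i$ near $v_i^*$, so we delete them and assume $c_i(v_i^*)=0$. With $L_i(v_i,\lambda)=F_i(v_i)-\lambda^Tc_i(v_i)$, we have

$$f_i(v_i)=\max\{L_i(v_i,\lambda):\lambda\in[0,\rho]^{m_i}\}.$$

Define the polytopes

$$\Lambda_i=\{\lambda\in[0,\rho]^{m_i}:\nabla_yL_i(v_i^*,\lambda)=0\},\qquad V_i=\{\nabla_xL_i(v_i^*,\lambda):\lambda\in\Lambda_i\},$$

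and $U_i=x^*+V_i/\gamma$. Put

$$\nu_i^*=\nabla_xL_i(v_i^*,\lambda_i^*),\qquad u_i^*=x^*+\nu_i^*/\gamma.$$

The KKT conditions give $\nu_i^*\in V_i$ and $\sum_i\nu_i^*=0$. Hence $u^*$ belongs to

$$U^*=\{u\in\textstyle\prod_iU_i:\bar u=x^*\}.$$

Let $T_i$ be the tangent cone to $U_i$ at $u_i^*$, which is also the tangent cone to $V_i$ at $\nu_i^*$. Set

$$S_i=T_i\cap(-T_i),\qquad S=\textstyle\prod_iS_i,\qquad S_0=S\cap\ker P,\qquad \mathcal F=u^*+S_0.$$

A polytope coincides near any of its points with the translated tangent cone. So the points of $\mathcal F$ near $u^*$ lie in $U^*$. The algorithm knows none of these sets.

We write $\Delta v_i=v_i-v_i^*$, $\Delta x_i=x_i-x^*$ and

$$b_i(v_i,\nu_i)=f_i(v_i)-f_i(v_i^*)-\langle\nu_i,\Delta x_i\rangle.$$

Vectors without a subscript are stacked over $i$. The letter $C$ denotes positive constants that may change from line to line. They may depend on the problem, on $\rho$ and on $\gamma$, but not on the targets, the radius, or the minimizers returned.

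#### 4.3.2 Quadratic growth

Let $\nu_i\in V_i$ come from $\lambda\in\Lambda_i$. Then $f_i\ge L_i(\cdot,\lambda)$ with equality at $v_i^*$, and $\nabla L_i(v_i^*,\lambda)=(\nu_i,0)$. Taylor's theorem gives, near $v_i^*$,

$$b_i(v_i,\nu_i)\ge-C\|\Delta v_i\|^2\qquad\text{for all }\nu_i\in V_i. \tag{6}$$

The next lemma is a version of the usual growth property of augmented Lagrangians; compare [7].

**Lemma 4.1** *There are $\bar\gamma,\mu,\delta>0$, independent of $\gamma$, such that*

$$\sum_ib_i(v_i,\nu_i)+\frac{\bar\gamma}2\|(I-P)x\|^2\ge\mu\|\Delta v\|^2 \tag{7}$$

*whenever $\nu\in\prod_iV_i$, $\|\nu-\nu^*\|\le\delta$ and $\|\Delta v_i\|\le\delta$ for all $i$.*

**Proof:** We first prove (7) for $\nu=\nu^*$ with $2\mu$ in place of $\mu$. If no constants work, there are points $v^k$ with $t_k=\|\Delta v^k\|\to0$, $t_k>0$, and

$$\sum_ib_i(v_i^k,\nu_i^*)+k\|(I-P)x^k\|^2<t_k^2/k.$$

Pass to a subsequence with $\Delta v^k/t_k\to\tau$. Let $H_i=\nabla^2_{vv}L_i(v_i^*,\lambda_i^*)$. Then

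$$\sum_ib_i(v_i^k,\nu_i^*)=\tfrac12t_k^2\sum_i\tau_i^TH_i\tau_i+o(t_k^2)+\pi_k,$$

where

$$\pi_k=\sum_{i,j}\Big[\lambda_{ij}^*\max\{0,c_{ij}(v_i^k)\}+(\rho-\lambda_{ij}^*)\max\{0,-c_{ij}(v_i^k)\}\Big]\ge0.$$

It follows that $\sum_i\tau_i^TH_i\tau_i\le0$, that the $x$-parts of the $\tau_i$ coincide, and that $\pi_k/t_k\to0$. The last fact gives $\nabla c_{ij}(v_i^*)^T\tau_i\ge0$, with equality when $\lambda_{ij}^*>0$. So $\tau$ defines a nonzero critical direction of (1) that violates SOSC.

Since $\prod_iV_i$ is a polytope, there is $\delta_1>0$ with the following property. Each of its points $\nu$ within $\delta_1$ of $\nu^*$ equals $(1-\alpha)\nu^*+\alpha\nu'$, with $\nu'\in\prod_iV_i$ and $\alpha=\|\nu-\nu^*\|/\delta_1$. The left side of (7) is affine in $\nu$. By (6), it is at least $(2\mu(1-\alpha)-C\alpha)\|\Delta v\|^2$, which suffices for small $\alpha$. ∎

From now on $\gamma\ge\bar\gamma$ is fixed, and $\mathcal N_i$ lies in the ball of radius $\delta$ about $v_i^*$.

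#### 4.3.3 The subproblem minimizers

**Lemma 4.2** *Let $u_i$ and $\tilde u_i\in U_i$ be near $u_i^*$, and let $v_i$ solve (2) with target $u_i$. Then*

$$\mu\|\Delta v_i\|^2\le\gamma\langle u_i-\tilde u_i,\Delta x_i\rangle. \tag{8}$$

*In particular, $\|\Delta v_i\|\le C\operatorname{dist}(u_i,U_i)$, and $v_i$ is interior to $\mathcal N_i$.*

**Proof:** Put $\tilde\nu_i=\gamma(\tilde u_i-x^*)$. Comparing the objective of (2) at $v_i$ and $v_i^*$ gives

$$b_i(v_i,\tilde\nu_i)+\tfrac\gamma2\|\Delta x_i\|^2\le\gamma\langle u_i-\tilde u_i,\Delta x_i\rangle.$$

Apply (7) with $v_j=v_j^*$ and $\nu_j=\nu_j^*$ for $j\ne i$. Then $\|(I-P)x\|\le\|\Delta x_i\|$, and (8) follows. For the last statement, take $\tilde u_i$ nearest to $u_i$. ∎

The following lemma takes the place of the implicit function theorem.

**Lemma 4.3** *Let $v_i$ solve (2) with $u_i$ near $u_i^*$, and put $\nu_i=\gamma(u_i-x_i)$. There is $\check\nu_i\in V_i$ such that:*

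1. *$\|\nu_i-\check\nu_i\|\le C\|\Delta v_i\|$, and hence $\operatorname{dist}(u_i,U_i)\le C\|\Delta v_i\|$;*
2. *$f_i(v_i)-f_i(v_i^*)=\frac12\langle\nu_i+\check\nu_i,\Delta x_i\rangle+O(\|\Delta v_i\|^3)$;*
3. *$|\langle p,\Delta x_i\rangle|\le C\|p\|\,\|\Delta v_i\|^2$ for all $p\in S_i+\operatorname{span}\{\check\nu_i-\nu_i^*\}$.*

**Proof:** We omit the index $i$ in this proof. Let

$$D=\{\lambda\in[0,\rho]^m:L(v,\lambda)=f(v)\}.$$

This is one of the finitely many faces of the box. Since $v$ is an interior minimizer of (2), some $\lambda\in D$ satisfies $\nabla L(v,\lambda)=(\nu,0)$. Therefore $\|\nabla_yL(v^*,\lambda)\|\le C\|\Delta v\|$.

*Part 1.* On a face that misses $\Lambda$, the function $\|\nabla_yL(v^*,\cdot)\|$ has a positive minimum. So $D\cap\Lambda\ne\emptyset$ when $u$ is near $u^*$. Hoffman's bound (Theorem A.2) gives $\check\lambda\in D\cap\Lambda$ with $\|\lambda-\check\lambda\|\le C\|\Delta v\|$. Then $\check\nu=\nabla_xL(v^*,\check\lambda)$ satisfies the first estimate. The second follows from

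$$u-(x^*+\check\nu/\gamma)=\Delta x+(\nu-\check\nu)/\gamma.$$

*Part 2.* We have $f(v)-f(v^*)=L(v,\check\lambda)-L(v^*,\check\lambda)$. By the trapezoid rule, this equals

$$\tfrac12\langle\nabla L(v,\check\lambda)+\nabla L(v^*,\check\lambda),\Delta v\rangle+O(\|\Delta v\|^3).$$

Because $\lambda,\check\lambda\in D$, we have $(\lambda-\check\lambda)^Tc(v)=0$. Also $\nabla c(v)\Delta v=c(v)+O(\|\Delta v\|^2)$, where $\nabla c$ is the Jacobian. Hence

$$\langle\nabla L(v,\check\lambda)-\nabla L(v,\lambda),\Delta v\rangle=(\lambda-\check\lambda)^T\nabla c(v)\Delta v=O(\|\Delta v\|^3).$$

So $\nabla L(v,\check\lambda)$ may be replaced by $(\nu,0)$, which proves Part 2.

*Part 3.* Let $V_D=\{\nabla_xL(v^*,\lambda'):\lambda'\in D\cap\Lambda\}$. There are finitely many such compact sets, and $\check\nu\in V_D$ tends to $\nu^*$ as $u\to u^*$. Thus $\nu^*\in V_D$ when $u$ is near $u^*$.

If $\nu'\in V_D$ comes from $\lambda'\in D\cap\Lambda$, then $f=L(\cdot,\lambda')$ at both $v$ and $v^*$. So $|b(v,\nu')|\le C\|\Delta v\|^2$, and

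$$|\langle\nu'-\nu^*,\Delta x\rangle|=|b(v,\nu^*)-b(v,\nu')|\le C\|\Delta v\|^2.$$

Next fix a basis of $S_i$ whose members $s$ satisfy $\nu^*\pm s\in V_i$. By (6),

$$\pm\langle s,\Delta x\rangle=b(v,\nu^*)-b(v,\nu^*\pm s)\le C\|\Delta v\|^2.$$

For each face $D$, fix a basis of $S_i+\operatorname{span}(V_D-\nu^*)$ made of vectors of these two kinds. Expanding $p$ in that basis proves Part 3. The constant is uniform because there are finitely many faces. ∎

#### 4.3.4 Summary

The first theorem shows that the master problem is locally equivalent to (1), and that its residual measures the error.

**Theorem 4.4** *Let $u$ be near $u^*$, let $v$ consist of any subproblem minimizers, and let $G$ be the residual. Then*

$$\|\Delta v\|+\|G\|\le C\operatorname{dist}(u,U^*),\qquad \operatorname{dist}(u,U^*)\le C\|G\|.$$

*In particular, $G=0$ if and only if $u\in U^*$, and then $v=v^*$.*

**Proof:** Let $\tilde u\in U^*$ be nearest to $u$. Put $r=\|u-\tilde u\|$, $g=\|G\|$ and $\tilde\nu_i=\gamma(\tilde u_i-x^*)$. We have $G=\Delta x-P(u-\tilde u)$, so Lemma 4.2 gives the first inequality.

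By Part 2 of Lemma 4.3,

$$b_i(v_i,\check\nu_i)+b_i(v_i,\tilde\nu_i)=\langle\nu_i-\tilde\nu_i,\Delta x_i\rangle+O(\|\Delta v_i\|^3).$$

Add the inequalities (7) for $\check\nu$ and $\tilde\nu$, and absorb the cubic term. Since $(I-P)x=(I-P)\Delta x=(I-P)G$, we get

$$\mu\|\Delta v\|^2\le\langle\nu-\tilde\nu,\Delta x\rangle+\bar\gamma g^2.$$

Now $\nu-\tilde\nu=\gamma(u-\tilde u-\Delta x)$ has norm at most $Cr$, and $P(\nu-\tilde\nu)=-\gamma PG$. Therefore

$$\langle\nu-\tilde\nu,\Delta x\rangle=\langle\nu-\tilde\nu,(I-P)G\rangle-\gamma\langle PG,\Delta x\rangle\le Crg.$$

As $g\le Cr$, this gives $\|\Delta v\|^2\le Crg$. Finally, Theorem A.2 and Part 1 of Lemma 4.3 give

$$r\le C\Big(\sum_i\operatorname{dist}(u_i,U_i)+\|P(u-\tilde u)\|\Big)\le C(\|\Delta v\|+g).$$

Hence $r^2\le Crg$. ∎

The second theorem justifies the equations (4).

**Theorem 4.5** *Let $\hat u\in\mathcal F$ be near $u^*$. Let $E_i$ be formed from two solves whose targets lie within a small distance $r$ of $\hat u_i$. Then*

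$$|E_i(\hat u)|\le Cr^3,\qquad\|\nabla E_i\|\le Cr,\qquad|\langle x_i'-x_i,s_i\rangle|\le Cr^2\|s_i\|\quad(s_i\in S_i).$$

*Consequently $|\langle\nabla E_i,s\rangle|\le Cr^2\|s\|$ for $s\in S_0$.*

**Proof:** Both minimizers are within $Cr$ of $v_i^*$ by Lemma 4.2. This gives the second estimate, and Part 3 of Lemma 4.3 gives the third. The consequence follows because $\bar s=0$ on $S_0$.

For the first estimate, put $\hat\nu_i=\gamma(\hat u_i-x^*)\in\nu_i^*+S_i$. The vector $\hat\nu_i-\check\nu_i$ has norm at most $Cr$ and lies in the subspace of Part 3. So Parts 2 and 3 give

$$f_i(v_i)-f_i(v_i^*)=\tfrac\gamma2\langle u_i-x_i+\hat u_i-x^*,\,x_i-x^*\rangle+O(r^3).$$

Substituting this in $q_i=\langle u_i-x_i,x_i\rangle-\frac2\gamma f_i(v_i)$ yields

$$q_i+\langle x_i,\hat u_i\rangle-\langle u_i,x^*\rangle=\langle\hat u_i-x^*,x^*\rangle-\tfrac2\gamma f_i(v_i^*)+O(r^3).$$

Apart from the error term, the right side is the same for both solves. Subtract the two identities, and recall that the mean of the blocks of $\hat u$ is $x^*$. ∎

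### 4.4 Local Convergence

We analyze the line search, then Steps 1 and 2, and then a whole iteration. Given $w$ and $G$, call $t$ *bad* if (5) fails for some choice of minimizers at $w+tG$.

**Lemma 4.6** *There is an integer $J$ such that, for every $w$ near $u^*$ and every residual $G\ne0$ at $w$, at most $J$ of the values $t=2^{-j}$, $j\ge1$, are bad. If the maps $u_i\mapsto x_i$ are single-valued and Lipschitz near $u_i^*$ with constant $K>0$, no such $t\le1/(2K)$ is bad.*

**Proof:** The function

$$h_i(u_i)=\tfrac12\|u_i\|^2-\tfrac1\gamma F_i^*(u_i)=\max_{v_i\in\mathcal N_i}\Big\{\langle x_i,u_i\rangle-\tfrac12\|x_i\|^2-\tfrac1\gamma f_i(v_i)\Big\}$$

is convex. Every returned $x_i$ is a subgradient of $h_i$, and $q_i=2h_i(u_i)-\langle x_i,u_i\rangle$.

Let $g=\|G\|$, let $x(t)$ be any response at $w+tG$, and define

$$\psi(t)=\sum_i\big[h_i(w_i+tG_i)-h_i(w_i)\big]-t\langle Pw,G\rangle,\qquad p(t)=\langle x(t)-Pw,G\rangle.$$

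Then $\psi$ is convex, $\psi(0)=0$, $g^2\in\partial\psi(0)$ and $p(t)\in\partial\psi(t)$. Substitution in (4) gives

$$E(w)=2\psi(t)-tp(t). \tag{9}$$

The slope $m(t)=\psi(t)/t$ is nondecreasing and at least $g^2$. By Theorem 4.4,

$$\|x(1)-Pw\|\le\|x(1)-Pu^*\|+\|P(w-u^*)\|\le C\big(\operatorname{dist}(w,U^*)+g\big)\le\kappa g$$

for a constant $\kappa\ge1$. Hence $m(1)\le p(1)\le\kappa g^2$.

If $t$ is bad, then (9) gives $p(t)>2m(t)-g^2/2\ge\frac32m(t)$ for some response. Convexity then gives

$$m(2t)\ge\tfrac12\big(m(t)+p(t)\big)>\tfrac54m(t).$$

Since $m$ stays between $g^2$ and $\kappa g^2$ on $(0,1]$, we may take $J=\lfloor\log_{5/4}\kappa\rfloor$.

In the Lipschitz case $p(t)\le(1+Kt)g^2$, so (9) gives $E(w)\ge(1-Kt)tg^2$. ∎

In the next two lemmas, $R$ is small, $u$ is near $u^*$, and the point $\hat u\in\mathcal F$ nearest to $u$ satisfies

$$\|u-\hat u\|\le R\theta^4. \tag{10}$$

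We repeatedly use that $\theta\ell^C\to0$ and $R\theta^{-C}\to0$ as $R\to0$, for every fixed $C$.

In Step 3 we have $\|G\|\le CR$ by Theorem 4.4. So every target used in the iteration is within $CR$ of the corresponding block of $\hat u$. By Theorem 4.5, every recorded or kept function $\mathcal E$ satisfies

$$|\mathcal E(\hat u)|\le CR^2,\qquad\|\nabla\mathcal E\|\le C,\qquad|\langle\nabla\mathcal E,s\rangle|\le CR\|s\|\quad(s\in S_0). \tag{11}$$

The next lemma is the reason why the number of rounds does not grow with $N$.

**Lemma 4.7** *At any time after Step 2, a subspace of $W^\perp$ on which $\|Pd\|\le\theta\|d\|$ has dimension at most $\dim S_0$.*

**Proof:** Consider a probe $s$ of discipline $i$. Since $\hat u_i-u_i^*\in S_i$, we have $U_i\subset u_i^*+T_i=\hat u_i+T_i$. So (10) gives

$$\operatorname{dist}(u_i\pm Rs,U_i)^2\ge R^2\operatorname{dist}(\pm s,T_i)^2-2R^2\theta^4.$$

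By Part 1 of Lemma 4.3 and (8) with $\tilde u_i=\hat u_i$,

$$C^{-1}\operatorname{dist}(u_i\pm Rs,U_i)^2\le\langle u_i\pm Rs-\hat u_i,x^\pm-x^*\rangle\le\pm R\langle s,x^\pm-x^*\rangle+CR^2\theta^4.$$

Add the inequalities for the two signs, divide by $R^2$, and apply Theorem A.2 to $S_i=T_i\cap(-T_i)$. This gives

$$\langle\xi,s\rangle\ge C^{-1}\operatorname{dist}(s,S_i)^2-C\theta^4.$$

Thus a direction $s$ that fails the test in Step 1(b) is within $C/\sqrt\ell$ of $S_i$. The failing directions are orthonormal by construction. There are at most $\dim S_i$ of them, since otherwise a unit combination of them would be orthogonal to $S_i$ and yet within $C/\sqrt\ell$ of it.

Let $X_i$ be the matrix whose rows are the vectors $\xi$ that pass the test. It has at least $n-\dim S_i$ rows. Each row has norm at most $C$ and has distance at least $1/\ell$ from the span of the earlier rows. Hence $\dim\ker X_i\le\dim S_i$. By Theorem 4.5, $\|X_is\|\le CR\|s\|$ on $S_i$. Lemma A.3 now gives

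$$\operatorname{dist}(d_i,S_i)\le\ell^C\big(\|X_id_i\|+R\|d_i\|\big)\qquad\text{for all }d_i\in\mathbb R^n. \tag{12}$$

Let $d\perp W$. The gradient of each recorded function is within $\theta$ of $W$, so

$$|\langle\xi,d_i\rangle-2\langle s,\bar d\rangle|\le\theta\|d\|.$$

Therefore $\|X_id_i\|\le C(\theta\|d\|+\|Pd\|)$. Combine this with (12), and apply Theorem A.2 to $S_0=S\cap\ker P$:

$$\operatorname{dist}(d,S_0)\le\ell^C\big(\theta\|d\|+\|Pd\|\big).$$

On the subspace in the statement, the right side is at most $\|d\|/2$. So that subspace contains no nonzero vector orthogonal to $S_0$. ∎

**Lemma 4.8** *The iteration is well defined, Step 3 makes at most $n$ passes, and*

$$\|u^+-u\|\le2R,\qquad\operatorname{dist}(u^+,\mathcal F)\le\theta^{-C}R^2.$$

**Proof:** Consider a pass through Step 3. By (10),

$$\operatorname{dist}(w,U^*)\ge\|P(w-\hat u)\|\ge R\theta-R\theta^4.$$

So Theorem 4.4 gives $\|G\|\ge R\theta/C$. For small $R$ the set $\mathcal T$ has more than $J$ elements, all at least $\theta$. By Lemma 4.6, the line search succeeds with some $t\ge\theta$. For $\mathcal E=E/R$, relations (5), (10) and (11) give

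$$R\langle\nabla\mathcal E,d\rangle=\mathcal E(w)-\mathcal E(\hat u)-\langle\nabla\mathcal E,u-\hat u\rangle\ge C^{-1}R\theta^3-CR^2-CR\theta^4\ge R\theta^4.$$

As $d\perp W$, the new gradient has distance at least $\theta^4$ from $W$. In particular, each pass lowers $\dim W^\perp$ by one.

Let $A$ be the matrix whose rows are the kept gradients, so that $\ker A=W^\perp$. The rows are independent, so there are at most $Nn$ of them. By (11), Lemma A.3 applies with $\eta=\theta^4$, $Y=S_0$ and $\epsilon=CR$. Hence $\dim W^\perp\ge\dim S_0$ at all times.

Apply Lemma 4.7 to $W^\perp\cap\ker P$, which has codimension at most $n$ in $W^\perp$. It shows that $\dim W^\perp\le n+\dim S_0$ after Step 2. So Step 3 makes at most $n$ passes. When it ends, Lemma 4.7 applies to $W^\perp$ itself, and $\dim\ker A=\dim S_0$.

Let $e$ be the vector of values of the kept functions at $\hat u$, so that $\|e\|\le CR^2$. With $\Pi$ the orthogonal projector onto $\ker A$,

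$$u^+-\hat u=\Pi(u-\hat u)-A^\dagger e.$$

Lemma A.3 gives $\|A^\dagger\|\le\theta^{-C}$. Thus $\|u^+-\hat u\|\le R$ and $\|u^+-u\|\le2R$. Since $A(u^+-\hat u)=-e$, the same lemma gives

$$\operatorname{dist}(u^+,\mathcal F)=\operatorname{dist}(u^+-\hat u,S_0)\le\theta^{-C}\big(\|e\|+R\|u^+-\hat u\|\big)\le\theta^{-C}R^2.\qquad∎$$

We can now state the main result.

**Theorem 4.9** *Let Assumption 2.1 hold and let $\rho>\|\lambda^*\|_\infty$. Take $\bar\gamma$ and $\delta$ from Lemma 4.1. Fix $\gamma\ge\bar\gamma$, and fix compact neighborhoods $\mathcal N_i$ of $v_i^*$ within distance $\delta$ of $v_i^*$. There are constants $\bar R>0$, $C$ and $J$ such that, if*

$$0<R_0\le\bar R,\qquad\|u^0-u^*\|\le R_0\exp\big(-4\sqrt{\ln(1/R_0)}\big),$$

*then the following hold, whichever minimizers of (2) are returned.*

1. *SPD is well defined, and $u^k$ converges to some $u^\infty\in U^*$. Every subproblem minimizer $v_i$ computed in iteration $k$ satisfies*
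$$\|v_i-(x^*,y_i^*)\|+\|u^k-u^\infty\|\le CR_k\le CR_0^{\,2^{k-1}}.$$
2. *Every iteration takes at most $(J+4)n$ rounds.*
3. *Suppose each line search draws its first trial uniformly from $\mathcal T$, independently of the past. Almost surely, all but finitely many iterations take at most $4n$ rounds. With probability at least $1-C/\sqrt{\ln(1/R_0)}$, all of them do. The expected number of rounds needed to bring the error in Part 1 below $\varepsilon\le1/e$ is at most $4n\log_2\ln(1/\varepsilon)+C$.*
4. *If the maps $u_i\mapsto x_i$ are single-valued and Lipschitz near $u_i^*$, and the smallest element of $\mathcal T$ is tried first, every iteration takes at most $4n$ rounds.*

**Proof:** Put $\ell_k=\ln(1/R_k)$ and $\theta_k=e^{-\sqrt{\ell_k}}$. Then $\ell_{k+1}=2\ell_k-\ell_k^{3/4}$. For small $\bar R$ this gives $\ell_{k+1}\ge\frac32\ell_k$ and $R_{k+1}\le R_k/2$. Moreover,

$$\ell_k=2^k\ell_0\prod_{j<k}\big(1-\tfrac12\ell_j^{-1/4}\big)\ge2^k\ell_0\Big(1-\tfrac12\sum_j\ell_j^{-1/4}\Big)\ge2^{k-1}\ell_0.$$

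We show by induction that (10) holds in every iteration and that $\|u^k-u^*\|\le5R_0$. Both are true for $k=0$. If they hold up to iteration $k$, Lemma 4.8 gives $\|u^{k+1}-u^*\|\le R_0+2\sum_{j\le k}R_j\le5R_0$. It also gives

$$\operatorname{dist}(u^{k+1},\mathcal F)\le R_{k+1}\exp\big(C\sqrt{\ell_k}-\ell_k^{3/4}\big)\le R_{k+1}\exp\big(-4\sqrt{2\ell_k}\big)\le R_{k+1}\theta_{k+1}^4.$$

This completes the induction.

The steps have length at most $2R_k$, so $u^k$ converges and $\|u^k-u^\infty\|\le4R_k$. The limit lies in $\mathcal F$ and is near $u^*$, so it lies in $U^*$. All targets of discipline $i$ in iteration $k$ are within $CR_k$ of $U_i$, and Lemma 4.2 completes Part 1.

Step 1 takes $2n$ rounds. Step 3 makes at most $n$ passes, each of at most $J+2$ rounds. This proves Part 2. If every first trial succeeds, a pass takes two rounds and the iteration takes at most $4n$. Part 4 therefore follows from the last statement of Lemma 4.6.

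For Part 3, the set of bad values is determined before the trial is drawn. So a first trial in iteration $k$ fails with conditional probability at most $J/\lfloor\sqrt{\ell_k}\rfloor$. The expected number of such failures over the whole run is at most

$$\sum_k\frac{nJ}{\lfloor\sqrt{\ell_k}\rfloor}\le\frac C{\sqrt{\ell_0}}.$$

Hence their number is finite almost surely, and is zero with the stated probability. Each failure costs at most $J$ extra rounds. By Part 1, accuracy $\varepsilon$ is reached within $\log_2\ln(1/\varepsilon)+C$ iterations. ∎

**Remark 4.10** Suppose LICQ holds. Then the multiplier $\lambda$ in the proof of Lemma 4.3 is near $\lambda_i^*$, so its entries are below $\rho$ and $c_i(v_i)\ge0$. Thus (2) is locally the IPD subproblem of [3], with penalty parameter $\gamma/2$ and target $u_i$. If SCS also holds, this subproblem is nondegenerate at $u_i^*$, its SOSC being a consequence of (7). Its minimizer is then continuously differentiable in the target [8, Theorem 6]. So under the hypotheses of [3], the deterministic bound of Part 4 applies.

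## 5 An Example

The loss of smoothness allowed by Theorem 4.9 already occurs for quadratic programs that satisfy LICQ. Let $n=2$, and let every discipline have local variables $(\alpha,\beta)\ge0$ and objective

$$F(x,\alpha,\beta)=\|x\|^2+\alpha^2+\beta^2+4\alpha\beta-\langle x,(\alpha,\beta)\rangle.$$

The origin is a KKT point with zero multipliers, so SCS fails. SOSC holds because $F$ is a quadratic form that is positive at every nonzero feasible point.

Take the target $(a,a)$ with small $a>0$. By Remark 4.10, we may impose the bounds directly. Minimizing over $x$ gives $x=((\alpha,\beta)+\gamma(a,a))/(2+\gamma)$. Up to a constant, the remaining objective is

$$\omega(\alpha+\beta)^2+(4-2\omega)\alpha\beta-\frac{\gamma a}{2+\gamma}(\alpha+\beta),\qquad\omega=\frac{2\gamma+3}{2\gamma+4}.$$

It has exactly two minimizers, $(b,0)$ and $(0,b)$ with $b=\gamma a/(2\gamma+3)$, and they give different values of $x$.

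So, for every $\gamma$, the IPD master objective is nondifferentiable along a segment that ends at the solution. Every selection of the residual (3) is discontinuous there. The smoothness on which the quasi-Newton analyses in [3, 14] rest is absent, whereas Parts 1–3 of Theorem 4.9 apply.

## 6 Conclusion

Optimal values and minimizers of penalized subproblems carry enough information for local R-quadratic convergence under SOSC alone. With a randomized line search, an iteration eventually needs at most $4n$ solves per discipline. The experiments in [3] suggested that the effort of bilevel decomposition is governed mainly by the number of global variables. Theorem 4.9 proves an asymptotic statement of this kind for SPD.

The thresholds in Figure 1 were chosen for the asymptotic analysis, and the resulting region of convergence may be very small. We have not treated globalization or inexact subproblem solutions, and we report no numerical tests.

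## A Optimality Conditions and Linear Algebra

**Definition A.1** A feasible point of (1) satisfies the *KKT conditions* with $\lambda^*\ge0$ if

$$\sum_i\nabla_xL_i(v_i^*,\lambda_i^*)=0,\qquad\nabla_yL_i(v_i^*,\lambda_i^*)=0,\qquad c_i(v_i^*)^T\lambda_i^*=0\quad(i=1:N).$$

A direction $(\tau_x,\tau_{y_1},\dots,\tau_{y_N})$, with $\tau_i=(\tau_x,\tau_{y_i})$, is *critical* if $\nabla c_{ij}(v_i^*)^T\tau_i\ge0$ for every active constraint, with equality when $\lambda_{ij}^*>0$. *SOSC* holds if

$$\sum_i\tau_i^T\nabla^2_{vv}L_i(v_i^*,\lambda_i^*)\tau_i>0$$

for every nonzero critical direction. *LICQ* means that the active constraint gradients of (1) are linearly independent. *SCS* means that every active constraint has a positive multiplier.

**Theorem A.2** (Hoffman [9]) *For each matrix $B$ there is a constant $C$ such that*

$$\operatorname{dist}(w,\{z:Bz\le b\})\le C\|\max\{Bw-b,0\}\|$$

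*for all $w$ and all $b$ for which the set is nonempty. In particular, for fixed polyhedra $Q_1,Q_2$ that intersect, $\operatorname{dist}(w,Q_1\cap Q_2)\le C(\operatorname{dist}(w,Q_1)+\operatorname{dist}(w,Q_2))$.*

**Lemma A.3** *Let $A$ have $k$ rows of norm at most $K$, each at distance at least $\eta>0$ from the span of the earlier rows. Put $\sigma=\eta^k/(\sqrt kK)^{k-1}$, or $\sigma=1$ if $k=0$. Let $Y$ be a subspace on which $\|Ay\|\le\epsilon\|y\|$, where $\epsilon\le\sigma/2$. Then $\|A^\dagger\|\le1/\sigma$ and $\dim\ker A\ge\dim Y$. If the dimensions are equal, then for all $w$,*

$$\operatorname{dist}(w,Y)\le\frac2\sigma\big(\|Aw\|+\epsilon\|w\|\big).$$

**Proof:** The case $k=0$ is trivial. Otherwise, the product of the $k$ singular values equals the product of the stated distances, and each singular value is at most $\sqrt kK$. So the smallest is at least $\sigma$.

Every $h$ in the row space $H$ equals $A^Ta$ for some $a$ with $\|a\|\le\|h\|/\sigma$. Its projection $h_Y$ onto $Y$ therefore satisfies $\|h_Y\|\le(\epsilon/\sigma)\|h\|\le\|h\|/2$. So the projection from $H$ to $Y^\perp$ is injective, which gives the inequality between dimensions.

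If the dimensions are equal, this projection is bijective and its inverse has norm at most $2$. For $w\notin Y$, choose a unit vector $z\in Y^\perp$ with $\langle z,w\rangle=\operatorname{dist}(w,Y)$. Write $z=h-h_Y$ with $h=A^Ta$ and $\|h\|\le2$. Then

$$\operatorname{dist}(w,Y)=\langle a,Aw\rangle-\langle h_Y,w\rangle\le\frac2\sigma\|Aw\|+\frac{2\epsilon}\sigma\|w\|.\qquad∎$$

## References

[1] M. Anitescu, *On using the elastic mode in nonlinear programming approaches to mathematical programs with complementarity constraints*, SIAM J. Optimization **15** (2005), 1203–1236.

[2] V. Charisopoulos and D. Davis, *A superlinearly convergent subgradient method for sharp semismooth problems*, arXiv:2201.04611, 2022.

[3] V. DeMiguel and W. Murray, *A local convergence analysis of bilevel decomposition algorithms*, Optimization and Engineering **7** (2006), 99–133. Theorem numbers refer to the version of 18 April 2004.

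[4] V. DeMiguel and F.J. Nogales, *On decomposition methods for a class of partially separable nonlinear programs*, Mathematics of Operations Research **33** (2008), 119–139.

[5] A. Engelmann, Y. Jiang, T. Mühlpfordt, B. Houska, and T. Faulwasser, *Towards distributed OPF using ALADIN*, arXiv:1802.08603, 2018.

[6] D. Fernández and M.V. Solodov, *Stabilized sequential quadratic programming for optimization and a stabilized Newton-type method for variational problems*, Mathematical Programming **125** (2010), 47–73.

[7] D. Fernández and M.V. Solodov, *Local convergence of exact and inexact augmented Lagrangian methods under the second-order sufficient optimality condition*, SIAM J. Optimization **22** (2012), 384–407.

[8] A.V. Fiacco and G.P. McCormick, *Nonlinear programming: Sequential unconstrained minimization techniques*, Wiley, New York, 1968.

[9] A.J. Hoffman, *On approximate solutions of systems of linear inequalities*, J. Research of the National Bureau of Standards **49** (1952), 263–265.

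[10] B. Houska, J. Frasch, and M. Diehl, *An augmented Lagrangian based algorithm for distributed nonconvex optimization*, SIAM J. Optimization **26** (2016), 1101–1127.

[11] D.H. Jacobson and W. Oksman, *An algorithm that minimizes homogeneous functions of N variables in N+2 iterations and rapidly minimizes general functions*, J. Mathematical Analysis and Applications **38** (1972), 535–552.

[12] Y. Lou, X. Luo, A. Wächter, and E. Wei, *A decomposition framework for nonlinear nonconvex two-stage optimization*, arXiv:2501.11700, 2025.

[13] R.T. Rockafellar and R.J-B. Wets, *Scenarios and policy aggregation in optimization under uncertainty*, Mathematics of Operations Research **16** (1991), 119–147.

[14] A. Themelis, L. Stella, and P. Patrinos, *Douglas–Rachford splitting and ADMM for nonconvex optimization: Accelerated and Newton-type linesearch algorithms*, arXiv:2005.10230, 2020.

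[15] S. Tosserams, L.F.P. Etman, and J.E. Rooda, *An augmented Lagrangian decomposition method for quasi-separable problems in MDO*, Structural and Multidisciplinary Optimization **34** (2007), 211–227.
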